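\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title[ParRep without exact quasistationary sampling]{The parallel replica method for equilibrium averages without exact quasistationary sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The parallel replica method (ParRep) estimates equilibrium averages of metastable Markov chains. Its consistency is known in an idealized setting, where the quasistationary distribution of each metastable set is sampled exactly and is reached exactly in finite time. Here both idealizations are removed. For every uniformly ergodic chain, a Hoeffding inequality is proved for the ParRep estimate at every simulation length. Its deviation term is of the same order as for one serial trajectory, whatever the number of replicas. Its bias term is proportional to the number of freshly sampled replicas, with an optimal constant. The bias disappears if the replicas that survive a parallel step are kept for the next visit to the same set. With finitely many metastable sets, the method is then consistent whenever direct simulation is, for all values of its parameters. A bound on wall clock time shows that the parallel speedup is retained.
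\end{abstract}

\maketitle

\section{Introduction}

A metastable Markov chain spends very long times in certain subsets of its state space, which makes its equilibrium averages expensive to compute. Running many independent copies reduces the variance, but each copy must still escape from the set in which it starts. The parallel replica method (ParRep) shortens the wait for these escapes. Once the chain has stayed in a metastable set $S$ for a decorrelation time $T_{corr}$, it is replaced by $N$ replicas drawn from the quasistationary distribution (QSD) of $S$, and the simulation continues from the first replica to leave. The subject of this article is the accuracy of the resulting averages when the QSD is neither reached nor sampled exactly.

The method is due to Voter~\cite{voter}. It was analyzed by means of QSDs in~\cite{lebris} and adapted to discrete time in~\cite{als}. Aristoff~\cite{aristoff} extended it to equilibrium averages and proved that the estimate converges almost surely to the correct value. That theorem assumes uniform ergodicity, a one-step minorization in one of the sets, and a lower bound on escape rates. It also rests on two idealizations: the replicas are exact samples of the QSD, and the chain has exactly this distribution after $T_{corr}$ steps in $S$. As noted in~\cite{aristoff}, the argument there does not readily extend to inexact convergence.

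Other error analyses concern a single visit to a metastable set. Simpson and Luskin~\cite{simpson} estimated the error in one exit event of a diffusion. Wang, Plech\'a\v{c} and Aristoff~\cite{wang} bounded the error in the expected contribution of one cycle, in continuous time and with exact replicas. They observed that such errors persist in the long run, and left the size of the resulting bias open. The framework of~\cite{fragments}, which covers asynchronous variants, again starts from exact samples. The choice of $T_{corr}$ continues to be treated as a trade between bias and efficiency; see for instance~\cite{blassel}.

Three results are proved below. The first, Theorem~\ref{main}, applies to the algorithm of~\cite{aristoff} with independent replicas, obtained for example by rejection sampling. Let the chain be uniformly ergodic with equilibrium measure $\mu$, let $0\le f\le 1$, and let $A_t$ be the ParRep estimate of $\mu(f)$ at simulated time $t$. Then for all $t\ge1$ and $r>0$,
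\begin{equation}\label{intro}
\PP\left(|A_t-\mu(f)|> r+\frac{\Gamma(2+\cE_t)}{t}\right)\le 2\exp\left(-\frac{tr^2}{8\Gamma}\right).
\end{equation}
Here $\Gamma$ is at most twice the mixing time. The quantity $\cE_t$ grows by $\epsilon_S$ whenever a replica is sampled in $S$, where $\epsilon_S$ is a total variation measure of the failure to reach the QSD. In the idealized setting $\cE_t=0$, and the theorem of~\cite{aristoff} follows without its minorization and escape rate assumptions. In general,~\eqref{intro} bounds the long run bias, which settles the discrete time form of the question in~\cite{wang}. The coefficient of $\cE_t$ cannot be lowered.

Inequality~\eqref{intro} charges only for replicas that are sampled afresh. This suggests storing the $N-1$ replicas that did not leave $S$ and using them again at the next visit. The second result, Theorem~\ref{exact}, is that with finitely many sets this {\em recycled} ParRep has no asymptotic bias, for any $N$ and any $T_{corr}$. Nothing is assumed about QSDs, not even their existence, and the only ergodicity required is the law of large numbers for the original chain. For uniformly ergodic chains the asymptotic variance is that of direct simulation. The third result, Theorem~\ref{clock}, bounds the wall clock time. Together with~\eqref{intro}, it shows that when convergence to the QSD is geometric, a decorrelation time logarithmic in $N$ and in the number of sets serves for every target accuracy and every mixing time.

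Keeping simulated trajectories for a later visit to the same set is the basic idea of parallel trajectory splicing~\cite{parsplice}, and no novelty is claimed for reuse as a way of saving work. What appears to be new is that reuse removes the bias. The proofs view ParRep as a collection of Markov chains advanced according to an adaptive schedule, as in the theory of Markovian bandits~\cite{avw,moulos}. Hoeffding inequalities for one chain are well known~\cite{glynn,paulin}, and the use of Poisson's equation to prove them comes from~\cite{glynn}. Applied replica by replica, such arguments leave an error of order $\Gamma$ for each replica, even in the idealized setting. The main work below is to reduce this to $\Gamma\epsilon_S$. Bias bounds of the form ``local error times mixing time'' are familiar from perturbation theory~\cite{rudolf}.

Section~\ref{sec:QSD} introduces $\epsilon_S$ and $\Gamma$. Section~\ref{sec:ParRep} describes ParRep with and without recycling. Section~\ref{sec:tests} tests the bias bound on a chain for which everything can be computed, and Section~\ref{sec:conclude} discusses limitations. The Appendix contains the precise statements and their proofs.

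\section{Notation and the distance to quasistationarity}\label{sec:QSD}

Let $(X_n)_{n\ge0}$ be a Markov chain on a standard Borel space $\Omega$, with transition kernel $P$ and invariant probability measure $\mu$. Its law when started from $\xi$ is $\PP_\xi$. Only measurable sets and functions are considered. Write $\xi(g)=\int g\,d\xi$, $\osc g=\sup g-\inf g$, and $\|\xi-\xi'\|=\sup_C|\xi(C)-\xi'(C)|$, so that
\[
|\xi(g)-\xi'(g)|\le\|\xi-\xi'\|\osc g .
\]
The metastable sets form a finite or countable collection $\cS$ of disjoint subsets of $\Omega$. The {\em label} of a point is the member of $\cS$ containing it, or the symbol $*$ if there is none.

\begin{definition}\label{D1}
For $S\in\cS$, $n\ge1$ and a probability measure $\xi$ on $\Omega$, let
\[
\xi^{S,n}=\PP_\xi(X_n\in\cdot\,|\,X_1\in S,\ldots,X_n\in S),
\]
provided the conditioning event has positive probability. Let $\cM_S(n)$ be the set of all measures $\xi^{S,n}$, and let $\epsilon_S(n)$ be its diameter in the norm $\|\cdot\|$. A QSD in $S$ is a probability measure $\nu$ with $\nu^{S,1}=\nu$.
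\end{definition}

The Markov property gives $(\xi^{S,m})^{S,n}=\xi^{S,m+n}$. Hence, whenever the measures are defined,
\begin{equation}\label{nested}
\cM_S(m+n)\subset\cM_S(n),\qquad \zeta\in\cM_S(n)\ \Longrightarrow\ \zeta^{S,m}\in\cM_S(n).
\end{equation}
Every QSD in $S$ belongs to $\cM_S(n)$. Exact convergence to the QSD in $n$ steps means that $\epsilon_S(n)=0$. Under the conditions of~\cite{cv}, $\epsilon_S(n)$ decays geometrically.

Suppose now that the chain is uniformly ergodic. Then there is a smallest integer $t_{mix}\ge1$ with $\|P^{t_{mix}}(x,\cdot)-P^{t_{mix}}(y,\cdot)\|\le1/2$ for all $x,y$. For bounded $f$, $\osc P^nf\le2^{-\lfloor n/t_{mix}\rfloor}\osc f$. So the series $h=\sum_{n\ge0}(P^nf-\mu(f))$ converges uniformly and solves Poisson's equation
\begin{equation}\label{poisson}
h-Ph=f-\mu(f).
\end{equation}
From now on, $\Gamma\ge1$ is any constant such that
\begin{equation}\label{Gamma}
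\osc h\le\Gamma\osc f\quad\hbox{for all bounded }f.
\end{equation}
One may always take $\Gamma=2t_{mix}$.

\section{The ParRep algorithm with recycling}\label{sec:ParRep}

The parameters are positive integers: the number $N$ of replicas, a polling time $T_{poll}$, and decorrelation and dephasing times $T_{corr}(S)$ and $T_{phase}(S)$ for each $S\in\cS$. Abbreviate
\[
T_S=\min\{T_{corr}(S),T_{phase}(S)\},\qquad \cM_S=\cM_S(T_S),\qquad \epsilon_S=\epsilon_S(T_S).
\]
A simulated trajectory is called a {\em walker}. To {\em move} a walker at $y$ is to draw its next position $y'$ from $P(y,\cdot)$, using new independent randomness, and then to add $1$ to $T_{sim}$ and $f(y')$ to $f_{sim}$.

\begin{algorithm}\label{alg}
Begin with $T_{sim}=f_{sim}=0$ and one walker, drawn from an initial distribution $\xi$. It is the first reference walker. Repeat the following steps.
\begin{itemize}
\item {\bf Decorrelation Step.} Move the reference walker until, for some $S\in\cS$, its last $T_{corr}(S)$ positions all lie in $S$.
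\vskip5pt
\item {\bf Dephasing Step.} Obtain $N$ replicas in one of two ways.

\noindent {\em Fresh:} Discard the reference walker and any walkers stored in $S$. Create $N$ new walkers at points $x_1,\ldots,x_N\in S$.

\noindent {\em Recycled} (available after the first Parallel Step in $S$): Take the $N-1$ walkers stored in $S$, in their previous order, followed by the reference walker.
\vskip5pt
\item {\bf Parallel Step.} Move replica $1$ a total of $T_{poll}$ times, then do the same with replicas $2,\ldots,N$ in turn, and repeat this loop. Stop at the first move that ends outside $S$. The walker that made this move becomes the reference walker. Store the other $N-1$ in $S$, at their present positions.
\end{itemize}
\end{algorithm}

{\em Fresh ParRep} uses only fresh Dephasing Steps, and is the algorithm of~\cite{aristoff}. {\em Recycled ParRep} recycles whenever it can. More generally, the choice may be any function of the labels observed so far. The output after $t$ moves is
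\[
A_t=f_{sim}/T_{sim},\qquad\hbox{where }T_{sim}=t.
\]
The accumulated sampling error is
\begin{equation}\label{Et}
\cE_t=N\sum\epsilon_S,
\end{equation}
where the sum has one term for each fresh Dephasing Step made before the $t$th move, and $S$ is the set in which that step occurs. The three steps are discussed next.

\begin{itemize}
\item {\bf The Decorrelation Step.} Say that a walker is {\em settled in $S$} if its last $T_{corr}(S)$ positions lie in $S$, or if it was created in $S$ by a Dephasing Step and has never left. The Decorrelation Step lasts until the reference walker is settled. Stored walkers are always settled.
\vskip5pt

\item {\bf The Dephasing Step.} Fresh points may be produced by rejection sampling. The chain is run for $T_{phase}(S)$ steps from a point $z$, and the attempt is repeated until all these steps land in $S$. The endpoint then has law $\delta_z^{S,T_{phase}(S)}$, which lies in $\cM_S$. The point $z$ can be fixed in advance or taken from the path of the reference walker. These runs are not moves, so they do not change $f_{sim}$ or $T_{sim}$.

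A recycled step needs no simulation. Lemmas~\ref{product} and~\ref{settled} below show that, given the labels, recycled replicas are independent with laws in $\cM_S$, as fresh ones are. The advantage of recycling is that no walker is thrown away. Whatever a walker still remembers of its past continues to influence the simulation at a later visit.
\vskip5pt

\item {\bf The Parallel Step.} The serial order of the moves is only bookkeeping. The $N$ blocks of $T_{poll}$ moves in one loop are independent given their starting points, and are computed simultaneously. If $K$ is the smallest index of a replica that leaves during the last loop, then replica $K$ is stopped at its exit and the last blocks of replicas $K+1,\ldots,N$ are dropped. This reproduces the updates of $f_{sim}$ and $T_{sim}$ in~\cite{aristoff}. For recycling, replicas $K+1,\ldots,N$ are stored at the positions they had at the {\em start} of the last loop.
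\vskip5pt

\item {\bf Wall clock time.} Following~\cite{aristoff}, one unit of wall clock time is charged for each move of a Decorrelation Step, and $T_{poll}$ units for each loop begun in a Parallel Step. Let $W_t$ be the total charge up to the $t$th move. It does not include the cost of fresh Dephasing Steps, which recycled ParRep pays once per visited set.
\end{itemize}

\section{Exactly solvable tests}\label{sec:tests}

Let $\Omega=\{o,a,b,c\}$, with the single metastable set $S=\{a,b\}$. For $p,q,\epsilon\in(0,1)$, let the nonzero transition probabilities be
\begin{gather*}
P(o,a)=1-\epsilon,\quad P(o,b)=\epsilon,\qquad P(a,a)=1-p,\quad P(a,o)=p,\\
P(b,c)=1,\qquad P(c,c)=1-q,\quad P(c,o)=q.
\end{gather*}
Take $f=1_{\{c\}}$ and $T_{corr}=T_{phase}=T_{poll}=1$. The only QSD in $S$ is $\delta_a$, and $\cM_S$ consists of the measures $(1-\beta)\delta_a+\beta\delta_b$ with $0\le\beta\le\epsilon$. Thus $\epsilon_S=\epsilon$. For any observable of oscillation at most $1$, equation~\eqref{poisson} gives $|h(a)-h(o)|\le1/p$, $|h(c)-h(o)|\le1/q$ and $|h(b)-h(c)|\le1$. So one may take $\Gamma=1+1/p+1/q$.

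Run fresh ParRep with replicas drawn from a fixed law, and let $\theta$ be the probability that a Parallel Step ends at $c$. Each move from $b$ ends the step at $c$, and each move from $a$ ends it at $o$ with probability $p$. The mean length of a Parallel Step is therefore $\theta+(1-\theta)/p$. The cycles between successive visits to $o$ are independent and identically distributed, with mean length
\[
\ell(\theta)=1+\theta+\frac{1-\theta}{p}+\frac{\theta}{q}.
\]
Each cycle contains one Dephasing Step and, on average, $\theta/q$ visits to $c$. The original chain has the same cycle structure with $\theta=\epsilon$. By the strong law of large numbers, almost surely
\begin{equation}\label{limits}
A_t\to\frac{\theta}{q\,\ell(\theta)},\qquad \frac{\cE_t}{t}\to\frac{N\epsilon}{\ell(\theta)},\qquad\hbox{while}\quad \mu(f)=\frac{\epsilon}{q\,\ell(\epsilon)}.
\end{equation}

\subsection{Example 1: Exact sampling}
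If the replicas are drawn from the QSD, then $\theta=0$ and $A_t\to0$. With $q=\epsilon p$ one has $\ell(\epsilon)\le1+2/p$, so $\mu(f)\ge1/3$. Thus fresh ParRep can have a bias of at least $1/3$ although it samples the QSD exactly and $\epsilon_S$ is arbitrarily small. In particular, no bound on its bias that tends to zero with $\epsilon_S$ can hold uniformly in $\Gamma$.

\subsection{Example 2: Rejection sampling}
If the replicas are obtained by rejection sampling from $z=o$, their law is $(1-\epsilon)\delta_a+\epsilon\delta_b$. An exit to $c$ can occur only in the first loop, and
\[
\theta=\epsilon\sum_{i=0}^{N-1}\big((1-\epsilon)(1-p)\big)^i.
\]
Since $\ell$ is affine,~\eqref{limits} gives
\[
\frac{\lim A_t-\mu(f)}{\Gamma\lim\cE_t/t}=\frac{\theta-\epsilon}{N\epsilon}\cdot\frac{\ell(0)}{\ell(\epsilon)}\cdot\frac{1}{q\Gamma}.
\]
Set $\epsilon=q=p^2$ and let $p\to0$. The right side tends to $1-1/N$. As $N$ is arbitrary, $\cE_t$ in~\eqref{intro} cannot be multiplied by any universal constant smaller than $1$.

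In both examples, recycled ParRep converges almost surely to $\mu(f)$, by Theorem~\ref{exact}.

\section{Conclusion}\label{sec:conclude}

The long run bias of ParRep comes from discarding walkers and replacing them with fresh samples. Inequality~\eqref{intro} gives the worst case cost of each replacement. If replacement is limited to the first visit to each set, then a poor choice of $T_{corr}$ affects the transient error and the speedup, but not the limit.

Recycling requires memory for $N-1$ positions per visited set. It makes equilibrium averages consistent, but no claim is made that it makes the sequence of visited sets exact in law. The finite time bounds assume conditionally independent fresh samples. They do not cover the Fleming--Viot sampler of~\cite{binder}, although Theorem~\ref{exact} does.

\appendix
\section{Consistency without idealizations}

\subsection{Setting, assumptions, and main results}

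All statements concern Algorithm~\ref{alg}, with arbitrary parameters and initial distribution unless a restriction is stated. Two assumptions appear, and each theorem says which it uses.

\begin{assumption}\label{A1}
The chain is uniformly ergodic, that is, $\sup_x\|P^n(x,\cdot)-\mu\|\to0$ as $n\to\infty$.
\end{assumption}

\begin{assumption}\label{A2}
Each $\cM_S$ is nonempty. In a fresh Dephasing Step in $S$, the points $x_1,\ldots,x_N$ are conditionally independent given the past, with laws in $\cM_S$. These laws are measurable functions of the labels observed so far and of the paths of the discarded walkers, including those discarded in the same step.
\end{assumption}

Rejection sampling and exact sampling of a QSD both satisfy Assumption~\ref{A2}. The main result is the following.

\begin{theorem}\label{main}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $\osc f\le1$. For every integer $t\ge1$ and every $r>0$,
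\begin{equation}\label{hoeffding}
\PP\left(|A_t-\mu(f)|>r+\frac{\Gamma(2+\cE_t)}{t}\right)\le2\exp\left(-\frac{tr^2}{8\Gamma}\right).
\end{equation}
Moreover, almost surely,
\begin{equation}\label{bias}
\limsup_{t\to\infty}|A_t-\mu(f)|\le\Gamma\limsup_{t\to\infty}\frac{\cE_t}{t}\le\Gamma N\sup_{S\in\cS}\frac{\epsilon_S}{T_{corr}(S)}.
\end{equation}
For recycled ParRep, $A_t\to\mu(f)$ almost surely provided that, for each $\eta>0$, only finitely many sets have $\epsilon_S>\eta$.
\end{theorem}

In the idealized setting of~\cite{aristoff}, $T_{phase}$ plays no role and may be taken equal to $T_{corr}$. Then every $\epsilon_S$ vanishes, and the main theorem of that article is a special case of~\eqref{bias}. For recycled ParRep with finitely many sets, both assumptions can be dropped.

\begin{theorem}\label{exact}
Let $\cS$ be finite, and run recycled ParRep with fresh points generated in any way.
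\begin{itemize}
\item[(a)] Let $f:\Omega\to{\mathbb R}$ be $\mu$-integrable, and suppose that $n^{-1}\sum_{j=1}^nf(X_j)\to\mu(f)$ $\PP_x$-almost surely for every $x\in\Omega$. Then $A_t\to\mu(f)$ almost surely.
\item[(b)] If Assumption~\ref{A1} holds and $f$ is bounded, then $\sqrt t\,(A_t-\mu(f))$ converges in law to a centered normal variable with variance
\[
\sigma^2=\mu(h^2)-\mu((Ph)^2),
\]
where $h$ solves~\eqref{poisson}. This is the asymptotic variance of direct simulation.
\end{itemize}
\end{theorem}

The hypothesis of (a) holds for every $\mu$-integrable $f$ when the chain is positive Harris recurrent~\cite[Theorem~17.1.7]{mt}, and in particular under Assumption~\ref{A1}.

The wall clock time is controlled by a quantity that involves only the original chain. Call a time $n$ {\em unsettled} unless there is $S\in\cS$ such that $n\ge T_{corr}(S)-1$ and $X_{n-T_{corr}(S)+1},\ldots,X_n\in S$. Let
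\[
\kappa_m=\frac1m\sup_{x\in\Omega}\EE_x\big[\#\{0\le n<m\,:\,n\hbox{ is unsettled}\}\big].
\]

\begin{theorem}\label{clock}
Let Assumption~\ref{A2} hold, and let $T_{poll}<T_{corr}(S)$ for every $S$. Then for all integers $t,m\ge1$,
\[
\EE[W_t]\le\frac tN+2\kappa_m\big(t+m(2+\EE[\cE_t])\big).
\]
\end{theorem}

\begin{corollary}\label{cor}
Run recycled ParRep under the hypotheses of Theorems~\ref{main} and~\ref{clock}, and suppose that $N\sum_{S\in\cS}\epsilon_S\le1$. If $\delta,\alpha\in(0,1)$ and $t\ge32\,\Gamma\delta^{-2}\log(2/\alpha)$, then
\[
\PP(|A_t-\mu(f)|>\delta)\le\alpha,\qquad \EE[W_t]\le\left(\frac1N+8\kappa_t\right)t.
\]
\end{corollary}

If $\cS$ is finite and $\epsilon_S(n)\le Ce^{-\gamma n}$ for all $S$ and $n$, the condition on the $\epsilon_S$ holds as soon as $T_S\ge\gamma^{-1}\log(CN|\cS|)$. This involves none of $\delta$, $\alpha$, $\Gamma$. To illustrate the time bound, suppose that $\cS$ partitions $\Omega$, that $T_{corr}\equiv T$, and that one step changes the label with probability at most $p$. The start and each change of label account for fewer than $T$ unsettled times. So $\kappa_t\le T(p+1/t)$ and $\EE[W_t]\le t/N+8T(1+pt)$, which can be far smaller than the mixing time when $N$ is large.

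\subsection{Proof of main results}

The first step is to show that the walkers are independent once their labels are known (Section~\ref{sec:labels}). This is combined with an exponential estimate for one move (Section~\ref{sec:one}) to prove Theorem~\ref{main} (Section~\ref{sec:main}). Theorems~\ref{exact} and~\ref{clock} are proved last.

\subsubsection{The walkers and their labels}\label{sec:labels}

Assumption~\ref{A2} is in force in this subsection. Regard a run of the algorithm as a sequence of {\em operations} of three kinds: a move, the discarding of walkers in a fresh Dephasing Step, and the creation of $N$ walkers in such a step. Storing and recycling only change the roles of the walkers, and are not counted. Every Dephasing Step is followed by a move, so the $t$th move is operation number $J$ for some $J\le3t$.

A walker is {\em live} until it is discarded. For a walker $w$, let $t_w$ be the number of moves it has made, $y_w$ its present position, and $\zeta_w$ the law from which its starting point was drawn. The {\em record} $\cR_j$ is the $\sigma$-algebra generated, after $j$ operations, by the label of the initial point, the labels of the endpoints of all moves, and the full paths of the discarded walkers. The labels determine the kind of the next operation and the walkers it concerns. They also determine each $t_w$, the label sequence of each walker, and which walkers are settled. By Assumption~\ref{A2}, the record determines each $\zeta_w$.

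\begin{lemma}\label{product}
Given $\cR_j$, the paths of the live walkers are independent. The path of $w$ is distributed as $(X_0,\ldots,X_{t_w})$ under $\PP_{\zeta_w}$, conditioned to have the observed label sequence of $w$.
\end{lemma}

\begin{proof}
This is clear for $j=0$. Assume it for $j$ and condition on $\cR_j$, which fixes the next operation.

Suppose the operation is a move of $w$. The path of $w$ is extended according to $P$ with independent randomness, so the joint law is still a product. The record gains the new label of $w$, which takes countably many values. Conditioning on it changes only the factor belonging to $w$, and changes it to the law asserted.

Suppose walkers are discarded. The record gains their paths. Conditioning on some factors of a product law leaves the other factors unchanged.

Suppose walkers are created. The record does not change. Given the entire past, the new points are independent with $\cR_j$-measurable laws supported in $S$. They therefore add independent factors of the asserted form.
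\end{proof}

\begin{lemma}\label{settled}
Let $w$ be a live walker, other than the initial one, that is settled in $S$ after $j$ operations. Then the conditional law of $y_w$ given $\cR_j$ belongs to $\cM_S$.
\end{lemma}

\begin{proof}
If $w$ has always been in $S$, it was created there, and $\zeta_w\in\cM_S$. By Lemma~\ref{product}, the law of $y_w$ is $\zeta_w$ if $t_w=0$, and $\zeta_w^{S,t_w}$ otherwise. Both lie in $\cM_S$, by~\eqref{nested}.

Otherwise, let $i$ be the last time on the path of $w$ at which it was outside $S$. Since $w$ is settled, $n=t_w-i\ge T_{corr}(S)\ge T_S$. Let $\rho$ be the law of $X_i$ under $\PP_{\zeta_w}$, given the labels up to time $i$. By Lemma~\ref{product} and the Markov property, the law of $y_w$ is $\rho^{S,n}$, which lies in $\cM_S(n)\subset\cM_S$.
\end{proof}

The following counters, all determined by the labels, are updated at each operation:
\begin{itemize}
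\item $s$ is the number of moves made, and $s^\dagger$ is the number of these made by walkers that are now discarded;
\item $n_S$ is the number of walkers created by Dephasing Steps in $S$, minus the number discarded by Dephasing Steps in $S$;
\item $\cE$ is increased by $\epsilon_S$ for each walker created by a Dephasing Step in $S$;
\item $\iota$ is $1$ if the initial walker has been discarded, and $0$ otherwise.
\end{itemize}
After operation $J$ one has $s=t$ and $\cE=\cE_t$.

\begin{lemma}\label{count}
Every walker discarded by a Dephasing Step in $S$ is settled in $S$. Just after any move, call the live walkers other than the one that moved {\em idle}. Then every idle walker is settled, none is the initial walker, and exactly $n_S$ of them are settled in $S$.
\end{lemma}

\begin{proof}
A Dephasing Step in $S$ discards only the reference walker and walkers stored in $S$, and these are settled in $S$. The initial walker is alone until the first Dephasing Step, which is fresh and discards it.

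Before the first Dephasing Step in $S$, $n_S=0$ and no idle walker is in $S$. That step discards one walker and creates $N$. Each later one either discards $N$ and creates $N$, or does neither. So $n_S=N-1$ after every subsequent move. The idle walkers in $S$ are then either the $N-1$ stored ones or, during a Parallel Step in $S$, the other $N-1$ replicas.
\end{proof}

\subsubsection{Exponential estimates for one walker}\label{sec:one}

In this subsection and the next, Assumptions~\ref{A1} and~\ref{A2} hold, $\osc f\le1$, and $0<\lambda\le1/4$. Put
\[
\bar f=f-\mu(f),\qquad u=Ph-\inf Ph,\qquad V=1+\lambda u,\qquad v_S=\inf_{\zeta\in\cM_S}\zeta(V).
\]
Then $|\bar f|\le1$. By~\eqref{poisson} and~\eqref{Gamma}, $P(\bar f+u)=u$ and $0\le u\le\Gamma$. Hence $V$ and $v_S$ lie in $[1,1+\lambda\Gamma]$, and
\begin{equation}\label{create}
v_S\le\zeta(V)\le v_S+\lambda\Gamma\epsilon_S\le v_Se^{\lambda\Gamma\epsilon_S}\quad\hbox{for all }\zeta\in\cM_S.
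\end{equation}

\begin{lemma}\label{drift}
$P(e^{\lambda\bar f}V)\le e^{7\lambda^2\Gamma/4}\,V$.
\end{lemma}

\begin{proof}
For $|z|\le1/4$ one has $e^z\le1+z+\frac35z^2$. Thus $e^{\lambda\bar f}\le1+\lambda\bar f+\frac35\lambda^2\le1+\frac{23}{20}\lambda$. Since $0\le u\le\Gamma$ and $\Gamma\ge1$,
\[
e^{\lambda\bar f}V=e^{\lambda\bar f}+\lambda u\,e^{\lambda\bar f}
\le1+\lambda(\bar f+u)+\tfrac35\lambda^2+\tfrac{23}{20}\lambda^2\Gamma
\le1+\lambda(\bar f+u)+\tfrac74\lambda^2\Gamma.
\]
Applying $P$ gives $P(e^{\lambda\bar f}V)\le V+\frac74\lambda^2\Gamma$, and the claim follows because $V\ge1$.
\end{proof}

Let $F_w$ be the sum of $\bar f$ over the endpoints of the moves of $w$. The next lemma replaces the value of $V$ at a settled walker by the constant $v_S$. The cost is proportional to the number of moves of that walker, so the total cost will not depend on how many walkers there are.

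\begin{lemma}\label{remove}
Let $w$ be a live walker that is settled in $S$ after $j$ operations. If $w$ is not the initial walker, then
\[
v_S\,e^{-\lambda^2\Gamma t_w/4}\;\EE[e^{\lambda F_w}\,|\,\cR_j]\le\EE[e^{\lambda F_w}V(y_w)\,|\,\cR_j].
\]
For the initial walker, the same holds with $v_Se^{-\lambda\Gamma}$ in place of $v_S$.
\end{lemma}

\begin{proof}
All expectations in this proof are conditional on $\cR_j$. Put $Y=\lambda F_w$ and $Z=V(y_w)$. Then $Y$ takes values in an interval of length $\lambda t_w$, and $Z\in[1,1+\lambda\Gamma]$. For $0\le\beta\le1$ define
\[
\phi(\beta)=\log\EE[e^{\beta Y}Z]-\log\EE[e^{\beta Y}].
\]
Let $\EE_\beta$ and $\operatorname{Cov}_\beta$ refer to the probability measure with density proportional to $e^{\beta Y}$. A variable confined to an interval has standard deviation at most half the length of that interval. By the Cauchy--Schwarz inequality and $Z\ge1$,
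\[
\phi'(\beta)=\frac{\operatorname{Cov}_\beta(Y,Z)}{\EE_\beta[Z]}\ge-\frac{\lambda^2\Gamma t_w}{4}.
\]
Integrating over $[0,1]$ yields $\EE[e^YZ]\ge e^{-\lambda^2\Gamma t_w/4}\,\EE[e^Y]\,\EE[Z]$. If $w$ is not the initial walker, $\EE[Z]\ge v_S$ by Lemma~\ref{settled}. In every case $\EE[Z]\ge1\ge v_Se^{-\lambda\Gamma}$.
\end{proof}

\subsubsection{The concentration inequality}\label{sec:main}

\begin{lemma}\label{mgf}
For every $t\ge1$,
\[
\EE\exp\Big(\lambda t\big(A_t-\mu(f)\big)-\lambda\Gamma(2+\cE_t)\Big)\le e^{2\lambda^2\Gamma t}.
\]
\end{lemma}

\begin{proof}
Let $F=\sum_wF_w$, summed over live and discarded walkers. Let $L_j$ be the value, after $\min\{j,J\}$ operations, of
\[
L=\exp\Big(\lambda F-\tfrac74\lambda^2\Gamma s-\tfrac14\lambda^2\Gamma s^\dagger-\lambda\Gamma(\cE+\iota)\Big)
\prod_{w\ {\rm live}}V(y_w)\prod_{S\in\cS}v_S^{-n_S}.
\]
These variables are bounded, since at most $1+Nt$ walkers are involved. Also $L_0\le1+\lambda\Gamma\le e^{\lambda\Gamma}$.

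It is claimed that $\EE[L_{j+1}]\le\EE[L_j]$. The event $\{j<J\}$ and the kind of operation $j+1$ are $\cR_j$-measurable, so the three kinds can be treated separately.

{\em A move} from $y$ to $y'$ multiplies $L$ by
\[
e^{-7\lambda^2\Gamma/4}\,e^{\lambda\bar f(y')}V(y')/V(y).
\]
Given the entire past, this factor has mean at most $1$, by Lemma~\ref{drift}.

{\em A creation} in $S$ multiplies $L$ by $\prod_{i=1}^NV(x_i)/(v_Se^{\lambda\Gamma\epsilon_S})$. Given the entire past, this factor has mean at most $1$, by Assumption~\ref{A2} and~\eqref{create}.

{\em A discard} in $S$ replaces the factor $V(y_w)$ of each discarded walker by $v_Se^{-\lambda^2\Gamma t_w/4}$, with an extra factor $e^{-\lambda\Gamma}$ for the initial walker. Here condition only on $\cR_j$. The variable $L_j$ is a positive $\cR_j$-measurable factor times $\prod_{w\ {\rm live}}e^{\lambda F_w}V(y_w)$. By Lemma~\ref{product}, the conditional expectation of this product factorizes, both before and after the replacements. The discarded walkers are settled in $S$, so by Lemma~\ref{remove} no factor increases.

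This proves the claim. As $J\le3t$, it follows that $\EE[L_J]\le e^{\lambda\Gamma}$.

Next, on each event $\{J=j\}\in\cR_j$, make the same replacement for every idle walker. By Lemmas~\ref{product}, \ref{count} and~\ref{remove}, this does not increase the expectation. By Lemma~\ref{count}, the new factors $v_S$ cancel $\prod_Sv_S^{-n_S}$ exactly. For the one remaining live walker, use $V\ge1$. The discarded and idle walkers together have made at most $t$ moves, and $\iota\le1$. Therefore
\[
\EE\exp\Big(\lambda F-\tfrac74\lambda^2\Gamma t-\tfrac14\lambda^2\Gamma t-\lambda\Gamma(\cE_t+1)\Big)\le\EE[L_J]\le e^{\lambda\Gamma},
\]
where $F$ is evaluated after operation $J$. At that point $F=t(A_t-\mu(f))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Since $|A_t-\mu(f)|\le1$, it may be assumed that $r\le1$. Then $\lambda=r/(4\Gamma)\le1/4$. By Markov's inequality and Lemma~\ref{mgf},
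\[
\PP\Big(t\big(A_t-\mu(f)\big)-\Gamma(2+\cE_t)>rt\Big)\le e^{2\lambda^2\Gamma t-\lambda rt}=e^{-tr^2/(8\Gamma)}.
\]
The same bound for $-f$ gives~\eqref{hoeffding}.

With $r=3\sqrt{\Gamma t^{-1}\log t}$ and $t\ge2$, the right side of~\eqref{hoeffding} is $2t^{-9/8}$. The Borel--Cantelli lemma gives the first inequality in~\eqref{bias}. For the second, note that a Dephasing Step in $S$ is preceded by a Decorrelation Step of at least $T_{corr}(S)-1$ moves, and is followed by a move of a Parallel Step. These groups of moves are disjoint for different Dephasing Steps. So the values $T_{corr(}{}_{}S)$ for the terms of~\eqref{Et} add up to at most $t$, which gives the second inequality.

In recycled ParRep each set contributes at most one term to~\eqref{Et}, and there are at most $t$ terms. Since $\epsilon_S\le1$,
\[
\cE_t\le N\big(\#\{S:\epsilon_S>\eta\}+\eta t\big)\quad\hbox{for every }\eta>0.
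\]
Under the stated condition $\cE_t/t\to0$, and the last assertion follows from~\eqref{bias}.
\end{proof}

\subsubsection{Exact consistency of recycled ParRep}

\begin{proof}[Proof of Theorem~\ref{exact}]
At most $n_*=1+N|\cS|$ walkers ever exist. Number them in order of creation.

(a) Since $\Omega$ is standard Borel, there is a measurable map $\Phi$ such that $\Phi(y,U)$ has law $P(y,\cdot)$ when $U$ is uniform on $[0,1]$. Take independent uniform variables $U^w_j$, for $1\le w\le n_*$ and $j\ge1$, independent of the randomness used for starting points. Let the $j$th move of walker $w$ use $U^w_j$. The walker to be moved is always chosen on the basis of the past, and its next variable is still unused. So this construction realizes the algorithm.

If $w$ is created, let $X^w_0$ be its starting point, and define $X^w_j=\Phi(X^w_{j-1},U^w_j)$ for all $j\ge1$, whether or not the algorithm ever makes that move. Whether and where $w$ is created is decided without using $(U^w_j)_{j\ge1}$. Hence, given that $w$ is created at $x$, the sequence $(X^w_j)_{j\ge0}$ has law $\PP_x$. By hypothesis, almost surely the following holds: for every $\eta>0$ there is $C<\infty$ such that
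\[
\Big|\sum_{j=1}^n\big(f(X^w_j)-\mu(f)\big)\Big|\le\eta n+C
\]
for all $n$ and all walkers $w$ that are created. After $t$ moves, take $n=t_w$ and sum over $w$. As $\sum_wt_w=t$, this gives $|A_t-\mu(f)|\le\eta+n_*C/t$, which proves (a).

(b) Let the $n$th move of the algorithm go from $z_n$ to $z_n'$. Telescoping along each walker shows that, for every bounded $g$,
\begin{equation}\label{telescope}
\Big|\sum_{n=1}^t\big(g(z_n)-g(z_n')\big)\Big|\le n_*\osc g .
\end{equation}
By~\eqref{poisson},
\[
t\big(A_t-\mu(f)\big)=\sum_{n=1}^t\big(h(z_n')-Ph(z_n)\big)+\sum_{n=1}^t\big(Ph(z_n)-Ph(z_n')\big).
\]
The second sum is bounded uniformly in $t$, by~\eqref{telescope}. The first is a martingale with bounded increments. Given everything that precedes the $n$th move, its $n$th increment has variance $g(z_n)$, where $g=P(h^2)-(Ph)^2$. By~\eqref{telescope} and part (a) applied to $g$,
\[
\frac1t\sum_{n=1}^tg(z_n)\to\mu(g)=\sigma^2\quad\hbox{almost surely.}
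\]
A martingale with bounded increments, whose averaged conditional variances converge to a constant $\sigma^2$, converges in law after division by $\sqrt t$ to a centered normal variable with variance $\sigma^2$~\cite[Corollary~3.1]{hh}. This proves the convergence in (b). Direct simulation is the case $\cS=\emptyset$, so it has the same asymptotic variance.
\end{proof}

\subsubsection{Wall clock time}

\begin{proof}[Proof of Theorem~\ref{clock}]
Let $D_t$ be the number of the first $t$ moves that belong to Decorrelation Steps. A Parallel Step in which $n$ moves have been made has cost at most $n/N+T_{poll}$. It is preceded by a Decorrelation Step of at least $T_{corr}(S)-1\ge T_{poll}$ moves. Hence
\begin{equation}\label{WD}
W_t\le t/N+2D_t,
\end{equation}
and it remains to bound $\EE[D_t]$.

Give each walker an {\em age} $k$, as follows. Outside the metastable sets the age is $0$. It becomes $1$ on entering a set $S$, and increases by one with each move within $S$ until it reaches $T_{corr}(S)$, where it stays. The initial walker has age $1$ if it starts in a metastable set. A walker created by a Dephasing Step in $S$ has age $T_{corr}(S)$. Thus a walker in $S$ is settled exactly when $k=T_{corr}(S)$. Under a move, the pair $(y,k)$ evolves according to a Markov kernel $\hat P$.

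Let $d(y,k)$ be $0$ if the walker is settled and $1$ otherwise. A move belongs to a Decorrelation Step exactly when it starts from a pair with $d=1$. Raising the initial age can only lower $d$ along a given path. Therefore
\[
G:=\sum_{n=0}^{m-1}\hat P^nd\le m\kappa_m=:B.
\]
Define
\[
\psi=\sum_{n=0}^{m-1}\frac{m-1-n}{m}\,\hat P^nd,\qquad
\psi_S=\inf_{\zeta\in\cM_S}\int\psi(y,T_{corr}(S))\,\zeta(dy).
\]
Then $\psi$ and $\psi_S$ lie in $[0,B]$, and $\psi-\hat P\psi=d-G/m$. In particular,
\begin{equation}\label{sub}
d+\hat P\psi-\psi\le\kappa_m.
\end{equation}

Let $D$ be the running count of moves in Decorrelation Steps, and let $k_w$ be the age of $w$. Let $\Lambda_j$ be the value, after $\min\{j,J\}$ operations, of
\[
\Lambda=D-\kappa_ms+\sum_{w\ {\rm live}}\psi(y_w,k_w)-\sum_{S\in\cS}n_S\psi_S-B(\cE+\iota).
\]
These variables are bounded, and $\Lambda_0\le B$. As in Lemma~\ref{mgf}, no operation increases the expectation:
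\begin{itemize}
\item For a move, the mean increment given the past is at most $0$, by~\eqref{sub}.
\item A walker created at $x_i\in S$ adds $\psi(x_i,T_{corr}(S))-\psi_S-B\epsilon_S$. Its mean given the past is at most $0$, by Assumption~\ref{A2} and the definition of $\epsilon_S$.
\item A walker discarded in $S$ adds $\psi_S-\psi(y_w,T_{corr}(S))$. Its mean given the record is at most $0$, by Lemma~\ref{settled}. The initial walker adds a further $-B$, which makes its increment nonpositive outright.
\end{itemize}
So $\EE[\Lambda_J]\le B$. By Lemmas~\ref{settled} and~\ref{count} and $\psi\ge0$, the difference of the two sums in $\Lambda_J$ has nonnegative expectation. It follows that
\[
\EE[D_t]\le\kappa_mt+B(2+\EE[\cE_t]).
\]
Substituting this into~\eqref{WD} proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For recycled ParRep, $\cE_t\le N\sum_S\epsilon_S\le1$. The choice of $t$ gives $3\Gamma/t\le3\delta^2/(32\log2)\le\delta/2$. Now apply~\eqref{hoeffding} with $r=\delta/2$, and Theorem~\ref{clock} with $m=t$.
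\end{proof}

\begin{thebibliography}{99}

\bibitem{avw} V. Anantharam, P. Varaiya and J. Walrand, {\em Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays. II: Markovian rewards}, IEEE Trans. Automat. Control 32 (1987), 977--982.

\bibitem{aristoff} D. Aristoff, {\em The parallel replica method for computing equilibrium averages of Markov chains}, Monte Carlo Methods Appl. 21 (2015); arXiv:1501.00217.

\bibitem{fragments} D. Aristoff, {\em Generalizing parallel replica dynamics: trajectory fragments, asynchronous computing, and PDMPs}, SIAM/ASA J. Uncertain. Quantif. 7 (2019); arXiv:1802.09444.

\bibitem{als} D. Aristoff, T. Leli\`evre and G. Simpson, {\em The parallel replica method for simulating long trajectories of Markov chains}, Appl. Math. Res. Express (2014); arXiv:1401.4500.

\bibitem{binder} A. Binder, T. Leli\`evre and G. Simpson, {\em A generalized parallel replica dynamics}, J. Comput. Phys. 284 (2015); arXiv:1404.6191.

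\bibitem{blassel} N. Blassel, {\em Learning on-the-fly quasi-stationarity diagnostics from low-dimensional surrogates}, arXiv:2610.36078 (2026).

\bibitem{cv} N. Champagnat and D. Villemonais, {\em Exponential convergence to quasi-stationary distribution and $Q$-process}, Probab. Theory Related Fields 164 (2016), 243--283.

\bibitem{glynn} P. W. Glynn and D. Ormoneit, {\em Hoeffding's inequality for uniformly ergodic Markov chains}, Statist. Probab. Lett. 56 (2002), 143--146.

\bibitem{hh} P. Hall and C. C. Heyde, {\em Martingale Limit Theory and Its Application}, Academic Press, 1980.

\bibitem{lebris} C. Le Bris, T. Leli\`evre, M. Luskin and D. Perez, {\em A mathematical formalization of the parallel replica dynamics}, Monte Carlo Methods Appl. 18 (2012), 119--146.

\bibitem{mt} S. Meyn and R. L. Tweedie, {\em Markov Chains and Stochastic Stability}, 2nd ed., Cambridge University Press, 2009.

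\bibitem{moulos} V. Moulos, {\em A Hoeffding inequality for finite state Markov chains and its applications to Markovian bandits}, arXiv:2001.01199 (2020).

\bibitem{paulin} D. Paulin, {\em Concentration inequalities for Markov chains by Marton couplings and spectral methods}, Electron. J. Probab. 20 (2015), no. 79.

\bibitem{parsplice} D. Perez, E. D. Cubuk, A. Waterland, E. Kaxiras and A. F. Voter, {\em Long-time dynamics through parallel trajectory splicing}, J. Chem. Theory Comput. 12 (2016), 18--28.

\bibitem{rudolf} D. Rudolf, A. Smith and M. Quiroz, {\em Perturbations of Markov chains}, arXiv:2404.10251 (2024).

\bibitem{simpson} G. Simpson and M. Luskin, {\em Numerical analysis of parallel replica dynamics}, ESAIM Math. Model. Numer. Anal. 47 (2013), 1287--1314.

\bibitem{voter} A. F. Voter, {\em Parallel replica method for dynamics of infrequent events}, Phys. Rev. B 57 (1998), R13985--R13988.

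\bibitem{wang} T. Wang, P. Plech\'a\v{c} and D. Aristoff, {\em Stationary averaging for multiscale continuous time Markov chains using parallel replica dynamics}, Multiscale Model. Simul. 16 (2018); arXiv:1609.06363.

\end{thebibliography}

\end{document}
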